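\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\SF}{\bar\Phi}
\begin{document}
\title{When Is No-Lag Qubit Generation Optimal?\\ Exact Conditions under Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A qubit requested too early decoheres in the transmission buffer, and one requested too late leaves the transmitter idle. Priyanka, Chatterjee and Kalyani modeled this by a queue of size two with random generation delay and a reward that falls with the sojourn time. They gave a sufficient condition for ``no lag'' to be the best fixed lag.

We give a single inequality that is both necessary and sufficient. For any non-negative, non-increasing reward and any log-concave service density, it decides whether no lag is optimal among \emph{all causal policies}. This holds for every buffer size if the delay is exponential, and for size two if the delay has increasing failure rate and the server sometimes idles. In the first case we also show that a threshold on the queue length and the elapsed service time is always optimal. Without log-concavity, we weaken the earlier sufficient condition. For new-better-than-used service times and Lipschitz rewards, we extend it to all buffer sizes and all causal policies.
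\end{abstract}
\begin{IEEEkeywords}
Quantum Communication; Qubit Decoherence; Admission Control; Log-Concavity
\end{IEEEkeywords}

\section{Introduction}
Entanglement distribution and quantum key distribution need a steady supply of good qubits. A qubit takes a random time $D$ to generate and a random time $S$ to transmit, and it degrades while it is stored. The simplest way to run such a link is to request a qubit whenever the source is free and the memory has room. A designer would like to know exactly when this \emph{no-lag} policy loses nothing.

Priyanka, Chatterjee and Kalyani \cite{pck} posed this question for a buffer of size two. In their model the next job is called a fixed time $\Delta$ after the current job enters service, and a job with sojourn time $T$ earns $f(T)$. Let $p=\PR(S>D)$ and let $S'$ be an independent copy of $S$. Their main theorem states that $\Delta=0$ maximizes the reward rate if
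\begin{equation}\label{eq:old}
\EX[D+S+\xi]\,\frac{\sqrt{\EX[f'(S)^2]}}{\EX[f(S+S')]}\le\frac1{\sqrt p}-\sqrt p .
\end{equation}
Here $\xi=1$ in the first version of \cite{pck}. In the revised version, $\xi>0$ is a constant with $x^2\PR(S-D>x)\le\xi^2p$ for all $x>0$. The proof uses this tail bound and the convexity of $f$. Condition \eqref{eq:old} is not necessary, and it does not cover policies that react to departures. Larger buffers are left in \cite{pck} for future work.

Related questions have been studied for other objectives. Sun et al.\ \cite{sun} characterized when zero wait minimizes the age of information over a single server. Zhu and Gong \cite{zhu} studied the size-two system above for the mean peak age, which is linear in the waiting time. They showed that the best causal policy calls after a constant lag or at the departure, whichever comes first, and they solved the case of exponential service. The ordering of a spare part with a lead time \cite{nakagawa} is a similar timing problem. Queue-length thresholds for admission go back to Naor \cite{naor} for the $M/M/1$ queue; see \cite{oz} for the $M/G/1$ problem.

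\subsection{Main Contributions}
Our main result, Theorem~\ref{thm:exact}, is an exact test for the optimality of no lag. It involves only the steady state of the no-lag system. For log-concave service densities it is valid against all causal policies, for any buffer size with exponential delay, and for size two with increasing-failure-rate delay and $p<1$. Exponential delay is the usual model of a source that repeats short attempts until one succeeds. The reward need not be convex or continuous, so hard deadlines are covered.

Theorem~\ref{thm:suff} gives sufficient conditions for general delays. One of them needs no assumption on the shape of the distributions and is implied by \eqref{eq:old} for convex $f$. Another covers all buffer sizes and all causal policies when the service time is new better than used.

Finally, for log-concave service and exponential delay, Theorem~\ref{thm:thr} gives the form of an optimal policy when the test fails. It also shows that additional memory is then of no use.

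\subsection{Organization}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} contains the theorems and their corollaries, Section~\ref{sec:num} works out examples, and Section~\ref{sec:concl} concludes. The proofs for exponential delay are in the Appendix.

\section{System Model}\label{sec:model}
A single server works in order of arrival, starting from an empty system. The buffer holds $K\ge2$ jobs, including the one in service. A job may be called when no call is outstanding and at most $K-1$ jobs are present. Calls cannot be withdrawn. Job $i$ arrives $D_i$ after its call, waits $W_i$, is served for $S_i$, and earns $f(T_i)$, where $T_i=W_i+S_i$.

The sequences $\{S_i\}$ and $\{D_i\}$ are independent and each is i.i.d., with means $0<t_s<\infty$ and $t_d<\infty$. The function $f:[0,\infty)\to[0,\infty)$ is non-increasing.

A \emph{causal} policy decides when to call from the past calls, arrivals and departures, and possibly an independent random seed. If $e_n$ is the departure time of job $n$, the reward of a policy $\pi$ is
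\[
G(\pi)=\limsup_{n\to\infty}\frac{\EX\sum_{i=1}^nf(T_i)}{\EX[e_n]} .
\]
For fixed lags, and for the threshold policies below, this equals the almost sure time average used in \cite{pck}. The \emph{no-lag} policy calls as soon as it is allowed to. Its reward is denoted by $G_0$.

For $K=2$, a call is allowed exactly when the last job called has entered service, which is the model of \cite{pck}. Under no lag the waiting time is then distributed as $W=(S-D)^+$. A fixed lag $\Delta$ earns $R(\Delta)/C(\Delta)$ \cite{pck}, where
\begin{equation}\label{eq:RC}
\begin{split}
R(\Delta)&=\EX\big[g((W-\Delta)^+)\big],\\
C(\Delta)&=\Delta+t_d+\EX[(W-\Delta)^+]=\EX[\max(S,D)]+\int_0^\Delta F(x)\,dx .
\end{split}
\end{equation}
Here $g(x)=\EX[f(x+S)]$ and $F(x)=\PR(S-D\le x)$.

\subsubsection*{Notation}
Let $\Sigma_j=S_1+\dots+S_j$, with $\Sigma_j=0$ for $j\le0$, and let $g_j(x)=\EX[f(x+\Sigma_j)]$. Thus $g_1=g$. If $S$ has a density $\phi$, then $g_j$ is absolutely continuous for every $f$ and $j\ge1$, with $|g_j'(x)|=\int\phi^{*j}(t-x)\,|df|(t)$.

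Let $\SF(a)=\PR(S>a)$. The residual service time $X_a$ has the law of $S-a$ given $S>a$. We call $S$ \emph{new better than used} (NBU) if every $X_a$ is stochastically at most $S$. We say that $D$ has \emph{increasing failure rate} (IFR) if $\PR(D>x)$ is log-concave on $\mathbb R$.

We call $S$ \emph{log-concave} if it has a log-concave density $\phi$. Exponential, uniform, Erlang and truncated normal laws are log-concave, and every log-concave law on $[0,\infty)$ is IFR and NBU \cite{barlow}. For log-concave $S$, let $s_0<s_1\le\infty$ be the endpoints of the support. Log-concavity gives
\begin{equation}\label{eq:lc}
\phi(t+x)\phi(t')\ge\phi(t'+x)\phi(t),\qquad t\le t',\ x\ge0 .
\end{equation}

\section{Analytical Approach}\label{sec:analysis}
\subsection{Exact condition for a general function $f(T)$}
Let $N$ be the number of jobs found by an arriving job in the stationary no-lag system. Let $W$ be its waiting time and $q=\PR(W=0)$. We use these quantities only when $K=2$, where they are explicit, and when $D$ is exponential, where they refer to an accepted job in the $M/G/1/K$ queue. For $S$ with a density, define
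\[
\Lambda=\EX\Big[\mathbf 1(N\ge1)\sum_{j=1}^{K-N}|g_j'(W)|\Big].
\]
For $K=2$ this is $\EX[|g'(W)|\,\mathbf 1(W>0)]$, and $q=1-p$.

\begin{theorem}\label{thm:exact}
Let $S$ have a density and let $q>0$. The condition
\begin{equation}\label{eq:star}
\Lambda\le q\,G_0
\end{equation}
is necessary and sufficient for no lag to be optimal
\begin{enumerate}
\item[(a)] among fixed lags, if $K=2$ and $F$ is log-concave on $[0,\infty)$;
\item[(b)] among all causal policies, if $K=2$ and either $S$ is log-concave and $D$ is IFR, or $S$ is exponential and $D$ is arbitrary;
\item[(c)] among all causal policies, for any $K\ge2$, if $S$ is log-concave and $D$ is exponential.
\end{enumerate}
\end{theorem}

Part (a) applies to every $D$ when $\phi$ is non-increasing on $(0,\infty)$, because $F$ is then concave on $[0,\infty)$. This includes heavy-tailed service times. Its proof is a monotone-ratio argument of the kind used in replacement theory \cite{barlow}. Part (b) uses the single-crossing argument of total positivity \cite{karlin}.

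\begin{proof}
(a) We have $g((W-\Delta)^+)=g(\infty)+\int_0^\infty|g'(v)|\mathbf 1(W\le\Delta+v)\,dv$, so
\[
R(\Delta)=g(\infty)+\int_0^\infty|g'(v)|F(\Delta+v)\,dv .
\]
Let $\eta$ be the right derivative of $\log F$ on $(0,\infty)$. By \eqref{eq:RC} and $R(0)=G_0C(0)$,
\[
R(\Delta)-G_0C(\Delta)=\int_0^\Delta F(x)\big(\theta(x)-G_0\big)dx,
\qquad
\theta(x)=\int_0^\infty|g'(v)|\,\eta(x+v)\frac{F(x+v)}{F(x)}\,dv .
\]
Both $\eta(x+v)$ and $F(x+v)/F(x)$ are non-negative and non-increasing in $x$. Hence $\theta$ is non-increasing, and $\theta(0+)=\Lambda/q$ by monotone convergence. If \eqref{eq:star} holds, then $R(\Delta)\le G_0C(\Delta)$ for all $\Delta$. If it fails, every small $\Delta>0$ is strictly better than no lag.

(b) If $S$ is exponential, $F$ is concave on $[0,\infty)$. In the other case, $F(x)=\int\phi(s)\PR(D>s-x)\,ds$ is log-concave, since marginals of log-concave functions are log-concave \cite{prekopa}. So necessity follows from (a).

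Now assume \eqref{eq:star}. Define
\begin{equation}\label{eq:psi}
\psi(w)=\EX\big[|g'(w-D)|\,\mathbf 1(D<w)\big]-G_0\,\PR(D\ge w),
\end{equation}
and let $J(a)=\int_0^\infty\phi(a+w)\psi(w)\,dw$. Then $J(0)=\Lambda-qG_0\le0$. By Lemma~\ref{lem:compare} below, it is enough to show that $J(a)\le0$ for all $a\ge0$. For exponential $S$ this is clear, since $J(a)=e^{-a/t_s}J(0)$.

Let $S$ be log-concave and $D$ be IFR. Put $H(w)=\PR(D>w)$ and $d=\sup\{w:H(w)>0\}$. Since $q>0$, we have $d>s_0$. On $(-\infty,d)$ the failure rate $\rho=-(\log H)'$ is non-decreasing. For $0<w<d$,
\[
\frac{\psi(w)}{H(w)}=\int_0^\infty|g'(v)|\,\rho(w-v)\frac{H(w-v)}{H(w)}\,dv-G_0 ,
\]
which is non-decreasing in $w$. Also $\psi\ge0$ on $(d,\infty)$. So there is $w_0\in[0,d]$ with $\psi\le0$ on $(0,w_0)$ and $\psi>0$ on $(w_0,d)$.

If $w_0\ge s_1$, then $J(a)\le0$ for all $a$. If $w_0\le s_0$, then $J(0)>0$, which is excluded. Otherwise $\phi(w_0)>0$, and we put $k=\phi(a+w_0)/\phi(w_0)$. By \eqref{eq:lc}, the difference $\phi(a+w)-k\phi(w)$ is non-negative for $w<w_0$ and non-positive for $w>w_0$. Multiplying by $\psi(w)$ and integrating gives $J(a)\le kJ(0)\le0$.

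Part (c) is proved in the Appendix.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $K\ge2$, let $S>0$ almost surely, and let $g$ be absolutely continuous. Define $\psi$ by \eqref{eq:psi}. Suppose that $\EX[\psi(X_a+\Sigma_j)]\le0$ whenever $a\ge0$, $\SF(a)>0$ and $0\le j\le K-2$, with $X_a$ independent of $\Sigma_j$. Then no lag is optimal among all causal policies.
\end{lemma}
\begin{proof}
Run a causal policy $\pi$ and the no-lag policy (superscript $0$) on the same $\{S_i,D_i\}$. We may assume that $\EX[e_n^\pi]<\infty$ for all $n$, since otherwise $G(\pi)=0$. Let $Z_n$ be the unfinished work when job $n$ is called, and let $I_n$ be the idle time just before its service. Then $Z_1=0$ and
\[
W_n=(Z_n-D_n)^+,\qquad I_n\ge(D_n-Z_n)^+,\qquad
Z_n\le\min(W_{n-1}+S_{n-1},\,\Sigma_{n-1}-\Sigma_{n-K}).
\]
Both inequalities are equalities under no lag. By induction, $Z_n^\pi\le Z_n^0$.

Let $\Psi(w)=\EX[g((w-D)^+)-G_0(D-w)^+]$. By Fubini's theorem, $\psi$ is integrable and $\Psi(w)-\Psi(w')=\int_w^{w'}\psi$. Fix $n$, and let $\tau=\Sigma_{n-1}-Z_n$ be the work already done when job $n$ is called. Since $(D_n,S_n)$ is independent of $Z_n$,
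\begin{equation}\label{eq:perjob}
\begin{split}
\EX[f(T_n^\pi)-G_0I_n^\pi]-\EX[f(T_n^0)-G_0I_n^0]
&\le\EX[\Psi(Z_n^\pi)-\Psi(Z_n^0)]\\
&=\int_0^\infty\EX\big[\mathbf 1(\tau^0\le x<\tau^\pi)\,\psi(\Sigma_{n-1}-x)\big]dx .
\end{split}
\end{equation}

Let $\mathcal F_x$ be generated by the seed of $\pi$, by $D_1,\dots,D_{n-1}$, and by those of $\Sigma_1,\dots,\Sigma_{n-1}$ that are at most $x$. Under either policy, these data determine the sample path until job $n$ is called or the work done exceeds $x$. Hence $\{\tau^0\le x<\tau^\pi\}\in\mathcal F_x$. On this event $\Sigma_{n-K}\le x<\Sigma_{n-1}$. Given $\mathcal F_x$, the variable $\Sigma_{n-1}-x$ is then distributed as $X_a+\Sigma_j$ for some $a$ and some $j\le K-2$. So the right side of \eqref{eq:perjob} is at most $0$.

Summing over jobs and using $e_n=\Sigma_n+I_1+\dots+I_n$, we get
\[
\EX\sum_{i\le n}f(T_i^\pi)-G_0\EX[e_n^\pi]\le\EX\sum_{i\le n}f(T_i^0)-G_0\EX[e_n^0]\le o(n).
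\]
The last step uses the definition of $G_0$ and $\EX[e_n^0]\le n(t_s+t_d)$. Dividing by $\EX[e_n^\pi]\ge nt_s$ gives $G(\pi)\le G_0$.
\end{proof}

\subsection{Sufficient conditions for a general delay distribution}
For $w>0$, let $\ell(w)=\sup_{0\le x<w}\,(g(x)-g(w))/(w-x)$.

\begin{theorem}\label{thm:suff}
(a) Let $K=2$, with $S$, $D$ and $f$ as in Section~\ref{sec:model}. No lag is optimal among fixed lags if
\[
\EX[\ell(W)\mathbf 1(W>0)]\le q\,G_0 .
\]
This condition is also necessary when $W$ takes only one positive value.

(b) Let $K\ge2$, let $S$ be NBU, and let $g$ be $L$-Lipschitz. No lag is optimal among all causal policies if
\[
L\,\PR(\Sigma_{K-1}>D)\le\PR(\Sigma_{K-1}\le D)\,G_0 .
\]

Both conditions remain sufficient when $G_0$ is replaced by its lower bound $\EX[f(\Sigma_K)]/(t_s+t_d)$.
\end{theorem}
\begin{proof}
(a) By \eqref{eq:RC}, $R(\Delta)-R(0)\le\Delta\,\EX[\ell(W)\mathbf 1(W>0)]$ and $C(\Delta)-C(0)\ge q\Delta$. The condition therefore gives $R(\Delta)\le G_0C(\Delta)$. If $W\in\{0,w\}$ and $0<\Delta\le w$, then
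\[
R(\Delta)-G_0C(\Delta)=p\,\big(g(w-\Delta)-g(w)\big)-qG_0\Delta ,
\]
which gives necessity.

(b) Take a version of $g'$ with $|g'|\le L$ everywhere. Then $\psi(w)\le\chi(w)$, where $\chi(w)=L\,\PR(D<w)-G_0\PR(D\ge w)$ is non-decreasing. For $j\le K-2$, the NBU property gives $\EX[\chi(X_a+\Sigma_j)]\le\EX[\chi(\Sigma_{K-1})]\le0$. Lemma~\ref{lem:compare} now applies.

The lower bound on $G_0$ follows from $T_n\le\Sigma_n-\Sigma_{n-K}$ and $\EX[e_n^0]\le n(t_s+t_d)$.
\end{proof}

Theorem~\ref{thm:suff} contains the main theorem of \cite{pck}. For convex $f$, the function $g$ is Lipschitz with $L=\EX|f'(S)|\le\sqrt{\EX[f'(S)^2]}$. So \eqref{eq:old}, with any $\xi\ge0$, implies $L\sqrt p\le qG_0$. For $K=2$, both parts of the theorem need only $Lp\le qG_0$. In particular, no tail assumption is needed.

Convexity cannot simply be omitted when \eqref{eq:old} is used. Take $S\equiv1$, $D\equiv0$, and a smooth $f$ with $f=1$ on $[0,3/2]$ and $f(2)<1$. Both sides of \eqref{eq:old} vanish, but the lag $\Delta=1$ earns $1$ while $G_0=f(2)$.

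Likewise, the NBU assumption cannot be omitted from part (b). Take $K=2$, $D\equiv0$, $S$ uniform on $\{0,1\}$ and $f(x)=e^{-\kappa x}$. The inequality in (b) holds for small $\kappa>0$, but calling only into an empty system is strictly better than no lag.

\subsection{Exponential and polynomial functions $f(T)$}
Markovian decoherence corresponds to exponential $f$. Polynomial $f$ is used in \cite{pck} for sensing and service applications.

\begin{corollary}\label{cor:exp}
Let $f(x)=e^{-\kappa x}$ with $\kappa>0$. Put $\beta=\EX[e^{-\kappa S}]$ and $M=\EX[e^{-\kappa W}]$, and let $\lambda$ be the no-lag throughput. In each case of Theorem~\ref{thm:exact}, condition \eqref{eq:star} reads
\[
\kappa\,\EX\Big[\mathbf 1(N\ge1)\,e^{-\kappa W}\,\frac{1-\beta^{K-N}}{1-\beta}\Big]\le\lambda qM .
\]
For $K=2$ this is $\kappa\,\EX[\max(S,D)]\,(M-q)\le qM$.
\end{corollary}
\begin{proof}
Here $|g_j'(x)|=\kappa\beta^je^{-\kappa x}$ and $G_0=\lambda\beta M$. For $K=2$, $1/\lambda=\EX[\max(S,D)]$.
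\end{proof}

\begin{corollary}
Let $K=2$ and $f(x)=(1+x)^{-\gamma}$ with $\gamma>0$, and let $T$ be the no-lag sojourn time. In each case of Theorem~\ref{thm:exact}, condition \eqref{eq:star} reads
\[
\gamma\,\EX[\max(S,D)]\;\EX\big[(1+T)^{-\gamma-1}\mathbf 1(W>0)\big]\le q\,\EX[(1+T)^{-\gamma}].
\]
\end{corollary}
\begin{proof}
Use $g'(x)=\EX[f'(x+S)]$ and \eqref{eq:RC}.
\end{proof}

\begin{corollary}\label{cor:mm}
Let $K=2$, let $S$ be exponential, and let $t_d>0$. No lag is optimal among all causal policies if and only if
\[
p\,(t_s+t_d)\,\EX[f(S)-f(S+S')]\le(1-p)\,t_s\,\EX[f(S)] .
\]
If $D$ is also exponential and $f(x)=e^{-\kappa x}$, this is $\kappa t_s^2\le t_d$.
\end{corollary}
\begin{proof}
Given $W>0$, the wait $W$ is distributed as $S$. With $v=\EX[f(S)-f(S+S')]$, this gives $\Lambda=pv/t_s$ and $G_0=(g(0)-pv)/(t_d+pt_s)$. Substitute these in \eqref{eq:star}. In the special case, $p=t_s/(t_s+t_d)$ and $v/g(0)=\kappa t_s/(1+\kappa t_s)$.
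\end{proof}

\subsection{Optimal policy for log-concave service and exponential delay}
Let $n$ be the number of jobs present and $a$ the elapsed time of the current service. For $1\le m\le K-1$ and $0\le\Delta<s_1$, the \emph{threshold policy} $(m,\Delta)$ calls a job whenever no call is outstanding and
\[
n<m,\qquad\text{or}\qquad n=m\ \text{ and }\ a\ge\Delta .
\]
We also include the policy $(0,0)$, which calls only when the system is empty. No lag is the policy $(K-1,0)$.

\begin{theorem}\label{thm:thr}
Let $S$ be log-concave and $D$ exponential. For every $K\ge2$, some threshold policy is optimal among all causal policies. If \eqref{eq:star} fails for $K$, then for every larger buffer size the same threshold policy is optimal and no lag is strictly suboptimal.
\end{theorem}

The proof is in the Appendix. Table~\ref{tab} summarizes the conditions.

\begin{table}[!t]
\caption{Scope of the conditions for optimality of no lag (Theorem~\ref{thm:exact} assumes $q>0$)}
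\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|l|}
\hline
Buffer & Assumptions & Competing policies & Condition\\ \hline
$2$ & $S$ has a density, $F$ log-concave on $[0,\infty)$ & fixed lags & exact, Theorem~\ref{thm:exact}(a)\\
$2$ & $S$ log-concave and $D$ IFR, or $S$ exponential & causal & exact, Theorem~\ref{thm:exact}(b)\\
any & $S$ log-concave, $D$ exponential & causal & exact, Theorem~\ref{thm:exact}(c)\\
$2$ & finite means only & fixed lags & sufficient, Theorem~\ref{thm:suff}(a)\\
any & $S$ NBU, $g$ Lipschitz & causal & sufficient, Theorem~\ref{thm:suff}(b)\\ \hline
\end{tabular}
\end{table}

\section{Numerical Results}\label{sec:num}
All values in this section come from closed forms. We take $f(x)=e^{-\kappa x}$ and $t_s=1$. In \eqref{eq:old} we set $\xi=0$, which can only enlarge the region where it holds.

\subsection{Buffer of size two}
For exponential $S$ and $D$, condition \eqref{eq:old} becomes
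\[
\frac{\kappa(1+\kappa)^2}{\sqrt{1+2\kappa}}\le\frac{t_d}{(1+t_d)^{3/2}} .
\]
It fails for every $t_d$ once $\kappa\ge0.39$. By Corollary~\ref{cor:mm}, the true range is $\kappa\le t_d$. This is larger by a factor of at least $(1+t_d)^{3/2}$, which is unbounded.

For $S$ and $D$ uniform on $[0,2]$, we have $q=1/2$, $\EX[\max(S,D)]=4/3$ and $M-q=(2\kappa-1+e^{-2\kappa})/(4\kappa^2)$. Corollary~\ref{cor:exp} gives $(16\kappa-6)(M-q)\le3$, which holds up to $\kappa\approx1.05$. Condition \eqref{eq:old} requires $\kappa<0.36$.

\subsection{Larger buffers}
Let $S$ and $D$ be exponential with $t_d=1$. Then $N$ is uniform on $\{0,\dots,K-1\}$ and $\lambda=K/(K+1)$. Corollary~\ref{cor:exp} simplifies to
\[
\sum_{j=0}^{K-1}(1+\kappa)^j\le K+1 .
\]
For $\kappa=0.01$, no lag is optimal exactly when $K\le14$.

\section{Conclusion}\label{sec:concl}
Under the assumptions of Theorem~\ref{thm:exact}, the single inequality $\Lambda\le qG_0$ decides whether qubits should be generated without lag. For log-concave service and exponential delay it does so for every buffer size and against every causal policy, and a threshold policy is optimal when it fails. For $K\ge3$ with non-exponential delay we have only the sufficient condition of Theorem~\ref{thm:suff}(b). An exact test in that case remains open.

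\appendix[Proofs of Theorem~\ref{thm:exact}(c) and Theorem~\ref{thm:thr}]
Throughout, $S$ is log-concave and $D$ is exponential with rate $\nu$. We use the standard policy-improvement method \cite{puterman}. The main step is Lemma~\ref{lem:sign}, which shows that if a call is worthwhile at the threshold, then it is worthwhile in every less congested state.

\subsection*{1) The advantage of a call}
Consider a Poisson clock of rate $\nu$ and a predictable control with values in $\{0,1\}$ that vanishes when the buffer is full. A job arrives when the clock rings and the control is $1$. By memorylessness, every causal policy is such a control, equal to $1$ while a call is outstanding.

The threshold policy $(m,\Delta)$ corresponds to the control
\[
u_n(a)=\mathbf 1(n<m)+\mathbf 1(n=m,\ a\ge\Delta)
\]
in state $(n,a)$, where the empty state is $(0,0)$. Indeed, once this control equals $1$, it stays $1$ until the next arrival.

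Credit each job on arrival with its conditional mean reward. This is $r(0,0)=g_1(0)$ in the empty state, and $r(n,a)=\EX[g_n(X_a)]$ for $n\ge1$. Note that $r(n-1,0)=g_n(0)$ for $n\ge1$, and that
\begin{equation}\label{eq:r}
\SF(a)r(n,a)=\int_a^\infty\big[g_n(0)\phi(t)-c_n(t)\big]dt,
\qquad c_n(t)=\int_0^\infty\phi(t+x)|g_n'(x)|\,dx .
\end{equation}

Fix a threshold policy $\pi=(m,\Delta)$ with control $u$ and reward $G$. Let $h(n,a)$ be the expected total credit minus $G$ times the elapsed time, from state $(n,a)$ until the system is empty. Thus $h(0,0)=0$. Since $S$ is NBU, from any state the system empties within a fixed time with probability bounded away from zero. So $h$ is bounded. For $n\le K-1$, define
\[
\delta(n,a)=r(n,a)+h(n+1,a)-h(n,a),\qquad \delta_n=\delta(n,0).
\]
The renewal-reward theorem gives $\delta_0=G/\nu\ge0$. For $1\le n\le K-1$, let $y_n(a)=\SF(a)\delta(n,a)$, extended by zero for $a\ge s_1$. Put $y_K=0$.

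Conditioning on the first arrival or departure gives the backward equation, which in integrated form is
\begin{equation}\label{eq:back}
\SF(a)h(n,a)=\int_a^\infty\big[h(n-1,0)\phi+\nu u_ny_n-G\SF\big](t)\,dt,\qquad1\le n\le K .
\end{equation}
Combining \eqref{eq:r} and \eqref{eq:back}, for $1\le n\le K-1$ we get
\begin{equation}\label{eq:y}
y_n(a)=\int_a^\infty\big[b_n+\nu u_{n+1}y_{n+1}-\nu u_ny_n\big](t)\,dt,
\qquad b_n=\delta_{n-1}\phi-c_n .
\end{equation}
In particular, $y_n$ is absolutely continuous. Solving \eqref{eq:y} at level $m\ge1$ gives
\begin{equation}\label{eq:top}
e^{-\nu a}y_m(a)=\int_a^\infty e^{-\nu t}b_m(t)\,dt,\qquad a\ge\Delta .
\end{equation}
By \eqref{eq:lc}, whatever the sign of $\delta_{n-1}$,
\begin{equation}\label{eq:P}
\phi(t)b_n(t')\ge b_n(t)\phi(t'),\qquad 0\le t\le t' .
\end{equation}
Since $b_n(t)>0$ forces $\phi(t)>0$, and $b_n=0$ beyond $s_1$, this yields:
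\begin{itemize}
\item[(S)] If $b_n(t)>0$, then $b_n>0$ on $(t,s_1)$. So $b_n$ is first non-positive and then non-negative.
\end{itemize}

Now apply Dynkin's formula \cite{davis} to $h$ under any other control $u'$, starting from the empty state. By \eqref{eq:back} and $\nu\delta_0=G$, for any stopping time $\tau$ with finite mean,
\[
\EX[\text{credit up to }\tau]+\EX[h(\text{state at }\tau)]
=G\,\EX[\tau]+\nu\,\EX\int_0^\tau(u'-u)\,\delta\,dt .
\]
Here $u$ and $\delta$ are evaluated at the current state, and the integrand is zero when the buffer is full. At $\tau=e_n$, the left side differs from $\EX\sum_{i\le n}f(T_i)$ by a bounded amount. This has two consequences.
\begin{itemize}
\item[(V1)] If $\delta\ge0$ where $u=1$ and $\delta\le0$ where $u=0$, then $\pi$ is optimal among all causal policies.
\item[(V2)] For a threshold policy $\pi'=(m',\Delta')$, the difference $G(\pi')-G$ is the mean of $\nu(u'-u)\delta$ under the time-stationary law of $\pi'$. This law gives positive mass to every open interval of ages in $(0,s_1)$ at each level $1\le n\le m'$.
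\end{itemize}

\subsection*{2) Propagation of the sign}
\begin{lemma}\label{lem:sign}
Let $m\ge1$. Suppose that $y_m(\Delta)\ge0$, with equality if $\Delta>0$. Then $\delta\ge0$ wherever $u=1$.
\end{lemma}
\begin{proof}
For $1\le n\le m$, put $\tilde y_n=u_ny_n$ and $\tilde b_n=u_nb_n$, and put $\tilde y_{m+1}=0$. We must show that $\tilde y_n\ge0$. By the hypothesis, each $\tilde y_n$ is absolutely continuous on $[0,\infty)$. By \eqref{eq:y}, almost everywhere,
\begin{equation}\label{eq:ode}
-\tilde y_n'=\tilde b_n+\nu(\tilde y_{n+1}-\tilde y_n).
\end{equation}

\emph{The top level.} By (S), the right side of \eqref{eq:top} is first non-decreasing in $a$ and then non-increasing with limit $0$. It is non-negative at $\Delta$, so $\tilde y_m\ge0$. Also $\delta_{m-1}\ge0$, since otherwise \eqref{eq:top} would give $y_m(\Delta)<0$. It follows that $\tilde c_n=\delta_{n-1}\phi-\tilde b_n$ is non-negative for all $n\le m$.

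\emph{Generating functions.} For a power series $P$ in $z$, write $P\succeq0$ if all its coefficients are non-negative. Write $\equiv$ for equality modulo $z^m$. Let $\zeta=\nu(1-z)$, so that $e^{-\zeta x}\succeq0$ for $x\ge0$. For integrable $w$, define
\[
\LL_aw=\int_a^\infty e^{-\zeta(t-a)}w(t)\,dt .
\]
If $w$ is absolutely continuous and $w'$ is also integrable, then $\LL_a(\zeta w-w')=w(a)$. Fix $a\ge0$ and set
\[
Y(t)=\sum_{n=1}^m\tilde y_n(t)z^{m-n},\qquad
\Gamma=\sum_{n=1}^m\delta_{n-1}z^{m-n},\qquad A=\LL_0\phi,\qquad B=\LL_a\phi .
\]
By \eqref{eq:ode}, $\zeta Y-Y'\equiv\sum_nz^{m-n}\tilde b_n$. Hence $Y(t)\equiv\sum_nz^{m-n}\LL_t\tilde b_n$ for all $t\ge0$. This and the definitions give
\[
Y(a)\equiv B\Gamma-\sum_nz^{m-n}\LL_a\tilde c_n,\qquad Y(0)\equiv\tilde y_m(0)+z\Gamma .
\]
Write $(A-z)Y(a)=[AY(a)-BY(0)]+[BY(0)-zY(a)]$. The terms in $\Gamma$ cancel in the second bracket, so
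\begin{equation}\label{eq:key}
(A-z)Y(a)\equiv\sum_nz^{m-n}\big[A\,\LL_a\tilde b_n-B\,\LL_0\tilde b_n\big]
+B\,\tilde y_m(0)+z\sum_nz^{m-n}\LL_a\tilde c_n .
\end{equation}
The last two terms are $\succeq0$.

\emph{The brackets in \eqref{eq:key}.} For $0\le\alpha\le a$,
\begin{equation}\label{eq:sym}
(\LL_\alpha\phi)(\LL_ab_n)-(\LL_a\phi)(\LL_\alpha b_n)
=\int_\alpha^\infty\!\!\int_a^\infty e^{-\zeta(t+t'-\alpha-a)}\big[\phi(t)b_n(t')-b_n(t)\phi(t')\big]dt'\,dt\succeq0 .
\end{equation}
Indeed, the part with $t>a$ vanishes by antisymmetry. On the remaining part $t\le t'$, so \eqref{eq:P} applies. Taking $\alpha=0$ shows that the brackets with $n<m$ are $\succeq0$.

For $n=m$, take $\alpha=\min(a,\Delta)$. Since $\tilde b_m$ vanishes on $[0,\alpha)$, the bracket equals
\[
\Big(\int_0^\alpha e^{-\zeta t}\phi(t)\,dt\Big)\LL_a\tilde b_m
+e^{-\zeta\alpha}\big[(\LL_\alpha\phi)(\LL_a\tilde b_m)-(\LL_a\phi)(\LL_\alpha\tilde b_m)\big].
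\]
The second term is zero if $a\le\Delta$, and it is $\succeq0$ by \eqref{eq:sym} if $a>\Delta$. For the first term, $\tilde b_m=\nu\tilde y_m-\tilde y_m'$ gives $\LL_a\tilde b_m=\tilde y_m(a)+\nu z\,\LL_a\tilde y_m\succeq0$. Thus the right side of \eqref{eq:key} is $\succeq0$.

\emph{Division by $A-z$.} The series $A$ is the generating function of the number $U$ of rings during one service. As in the Pollaczek--Khinchine formula,
\[
A-z=(1-z)\Big(\PR(U=0)-\sum_{j\ge1}\PR(U>j)z^j\Big).
\]
Since $\PR(U=0)>0$, the formal series $1/(A-z)$ is $\succeq0$. Multiplying \eqref{eq:key} by it shows that all $m$ coefficients of $Y(a)$ are non-negative.
\end{proof}

\subsection*{3) Proof of Theorem~\ref{thm:exact}(c)}
\begin{proof}
Take $\pi=(K-1,0)$. If $\delta_{K-1}\ge0$, then $\pi$ is optimal by Lemma~\ref{lem:sign} and (V1). If $\delta_{K-1}<0$, then $(K-1,\Delta')$ is strictly better for small $\Delta'>0$, by (V2) and the continuity of $y_{K-1}$. It remains to prove that
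\begin{equation}\label{eq:id}
\nu\,\delta_{K-1}=qG_0-\Lambda .
\end{equation}

Let $\lambda$ be the throughput, and let $\sigma_j$ be the long-run rate of services that begin with $j$ jobs present. For $1\le n\le K-1$, the time-stationary density of the state $(n,a)$ is $P_n(a)\SF(a)$, where
\[
P_n(a)=\sum_{j=1}^n\sigma_je^{-\nu a}\frac{(\nu a)^{n-j}}{(n-j)!}.
\]
Put $Q_n=P_1+\dots+P_n$ and $Q_0=0$, so that $Q_n'=\nu(Q_{n-1}-Q_n)$. Together with \eqref{eq:y}, this gives $\big(\sum_nQ_ny_n\big)'=-\sum_nQ_nb_n$, where the sums run over $1\le n\le K-1$. Integrating over $[0,\infty)$,
\begin{equation}\label{eq:tel}
\sum_nQ_n(0)\,\delta_n=\sum_n\delta_{n-1}\int Q_n\phi-\sum_n\int Q_nc_n .
\end{equation}

The integral $\int Q_n\phi$ is the rate of departures that leave at most $n-1$ jobs. Each departure is followed by one service start, so $Q_n(0)=\sigma_1+\dots+\sigma_n$ is the rate of departures that leave at most $n$ jobs. Therefore $\int Q_n\phi=Q_{n-1}(0)$ for $n\ge2$. Also $\int Q_1\phi=\lambda q$ and $Q_{K-1}(0)=\lambda$. So \eqref{eq:tel} reduces to
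\[
\lambda\,\delta_{K-1}=\lambda q\,\delta_0-\sum_{1\le i\le n\le K-1}\int P_ic_n .
\]
A job that arrives in state $(i,a)$ waits for $X_a$ and for $i-1$ full services. Since $c_n(a)=\SF(a)\,\EX|g_n'(X_a)|$, we obtain
\[
\nu\int P_ic_n=\lambda\,\EX\big[\mathbf 1(N=i)\,|g'_{n-i+1}(W)|\big].
\]
These terms sum to $\lambda\Lambda$. With $\nu\delta_0=G_0$, this proves \eqref{eq:id}.
\end{proof}

\subsection*{4) Proof of Theorem~\ref{thm:thr}}
\begin{proof}
Under a threshold policy, the numbers of jobs left by successive departures form a finite Markov chain in which $0$ is accessible from every state. Its transition probabilities, and the mean credit and mean duration of a step, are continuous in $\Delta$ on the compact set $[0,s_1]\subseteq[0,\infty]$. The endpoint $\Delta=s_1$ gives the policy $(m-1,0)$. So there is a best threshold policy $\pi=(m,\Delta)$. We verify (V1) for it.

\emph{States with $u=1$.} If $m=0$, we need only $\delta_0\ge0$. Let $m\ge1$. By (V2), $y_m(\Delta)\ge0$, since otherwise a slightly larger $\Delta$ would be better. If $\Delta>0$, then also $y_m(\Delta)\le0$, since otherwise a slightly smaller $\Delta$ would be better. Lemma~\ref{lem:sign} applies.

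\emph{States with $u=0$.} For $m<n\le K-1$, equation \eqref{eq:y} gives $y_n(a)=\int_a^\infty b_n$. Hence, at these levels,
\begin{equation}\label{eq:chain}
\delta_{n-1}\le0\ \Longrightarrow\ b_n\le0\text{ a.e.}\ \Longrightarrow\ y_n\le0\ \Longrightarrow\ \delta_n\le0 .
\end{equation}
Suppose that $\Delta>0$. Since $y_m(\Delta)=0$, (S) and \eqref{eq:top} show that $b_m\le0$ on $[0,\Delta)$. So $y_m(a)=\int_a^\Delta b_m\le0$ for $a<\Delta$. In particular $\delta_m\le0$, and \eqref{eq:chain} handles all higher levels.

Suppose instead that $\Delta=0$ and $m<K-1$. If $b_{m+1}(t)>0$ for some $t<s_1$, then $y_{m+1}>0$ on $(t,s_1)$ by (S). The policy $(m+1,t)$ would then be better, by (V2). So $b_{m+1}\le0$ almost everywhere, and \eqref{eq:chain} again handles all levels above $m$. If $\pi=(K-1,0)$, there is no state to check. Thus $\pi$ is optimal among all causal policies.

\emph{Larger buffers.} Suppose that \eqref{eq:star} fails for $K$. Then $\pi\ne(K-1,0)$, and the argument above gives $\delta_{K-1}\le0$. Enlarging the buffer to $K'>K$ changes neither $G$ nor the values of $h$ at levels up to $K$. The chain \eqref{eq:chain} continues through the new levels, so $\pi$ remains optimal by (V1).

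No lag is strictly worse than $\pi$ for size $K$. By (V2) and continuity, $\delta<0$ on an open interval of ages at some level $n\le K-1$, and $u=0$ there. The no-lag policy for size $K'$ calls in these states. By (V2), it too is strictly worse than $\pi$.
\end{proof}

\begin{thebibliography}{11}
\bibitem{pck} P.~Priyanka, A.~Chatterjee, and S.~Kalyani, ``Maximizing qubit throughput under buffer decoherence and variability in generation,'' arXiv:2603.25482, 2026.
\bibitem{sun} Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~11, pp.~7492--7508, 2017.
\bibitem{zhu} J.~Zhu and J.~Gong, ``Optimizing peak age of information in MEC systems: Computing preemption and non-preemption,'' arXiv:2404.02700, 2024.
\bibitem{nakagawa} T.~Nakagawa and S.~Osaki, ``Optimum ordering policies with lead time for an operating unit,'' \emph{RAIRO Recherche Op\'erationnelle}, vol.~12, no.~4, pp.~383--393, 1978.
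\bibitem{naor} P.~Naor, ``The regulation of queue size by levying tolls,'' \emph{Econometrica}, vol.~37, no.~1, pp.~15--24, 1969.
\bibitem{oz} B.~Oz, ``Optimal admission policy to an observable M/G/1 queue,'' \emph{Queueing Systems}, 2022, doi:10.1007/s11134-022-09783-6.
\bibitem{barlow} R.~E. Barlow and F.~Proschan, \emph{Mathematical Theory of Reliability}. Wiley, 1965.
\bibitem{karlin} S.~Karlin, \emph{Total Positivity}, vol.~I. Stanford University Press, 1968.
\bibitem{prekopa} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, pp.~335--343, 1973.
\bibitem{puterman} M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\bibitem{davis} M.~H.~A. Davis, \emph{Markov Models and Optimization}. Chapman \& Hall, 1993.
\end{thebibliography}
\end{document}
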